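# Minimax Berry–Esseen Rates for Nonparametric Divergence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly estimators of the Rényi-$\alpha$, Tsallis-$\alpha$, $L_2^2$ and Kullback–Leibler divergences can approach their efficient normal limit. For densities of Hölder smoothness $s\ge d/4$ in dimension $d$, we show that the smallest worst-case Kolmogorov distance, over all estimators, is of order $n^{-1/2}+n^{1/2-3s/(2s+d)}$. The classical Berry–Esseen rate therefore requires $s\ge d$, four times the smoothness needed for root-$n$ estimation. For $d/4<s<d$, the best honest one-sided confidence bound exceeds the efficient benchmark by an amount of order $n^{-3s/(2s+d)}$. We also determine how much accuracy can be bought with a larger standard error. In particular, a studentized root-$n$ estimator can be normal up to $O(n^{-1/2})$ if and only if $s\ge d/2$.

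## 1 Introduction

Suppose a divergence has been estimated from two samples at the parametric rate. How far can the normal approximation to its error be trusted? Tests and confidence bounds built from the estimate depend on the answer, and a rate of convergence does not supply it.

Krishnamurthy, Kandasamy, Póczos and Wasserman [1] corrected a plug-in estimator by two terms of its von Mises expansion and obtained mean absolute error $O(n^{-1/2}+n^{-3s/(2s+d)})$. They showed that the parametric rate is impossible for $s<d/4$, suggested a third-order correction to improve the second term, and asked for confidence intervals and tests. Central limit theorems and intervals have since been found [2, 3, 4]. One might hope that enough correction terms make the normal approximation as good as it is for a sample mean whenever $s>d/4$.

We show that they cannot, and we find the best possible rates. Put
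$$\rho_n=n^{\frac12-\frac{3s}{2s+d}}=n^{-\frac{4s-d}{4s+2d}}.$$

1. The minimax Kolmogorov distance to the efficient normal law is of order $n^{-1/2}+\rho_n$ (Theorem 1).
2. For $d/4<s<d$, honest one-sided confidence bounds must pay a second-order term of order $n^{-3s/(2s+d)}$ (Theorem 2).
3. If the reported variance may exceed the efficient one by a factor $1+v$, the best accuracy of a studentized statistic is of order $\min\{\rho_n,\sqrt n\,(nv)^{-2s/d}\}$, down to the level $n^{-1/2}$ (Theorem 3).

The exponent $3s/(2s+d)$ enters [1] as the size of a cubic remainder. For inference it is a limit that no correction can pass, and the cause is different. Resolving the densities into $m$ cells leaves a standardized bias $\sqrt n\,m^{-2s/d}$ and inflates the variance by a fraction $m/n$. The two are equal at $m=n\rho_n$. Our lower bound shows that every estimator faces this tradeoff.

Section 2 reviews earlier work. Sections 3 and 4 give the estimators and the results, Section 5 outlines the arguments, and Section 6 lists open questions. Complete proofs are in the appendices.

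### 1.1 Preliminaries

We observe independent samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$ on $[0,1]^d$. The densities have smoothness $s$ and take values in $[\kappa_l,\kappa_u]$. Write $f=(p,q)$ and $Z_i=(X_i,Y_i)$. The target is
$$D(f)=\chi(T(f)),\qquad T(f)=\int\phi(p(x),q(x))\,dx .$$
This form covers four standard divergences, where $\alpha\notin\{0,1\}$:

| Divergence | $\phi(u,v)$ | $\chi(t)$ |
|---|---|---|
| Rényi-$\alpha$ | $u^\alpha v^{1-\alpha}$ | $\log(t)/(\alpha-1)$ |
| Tsallis-$\alpha$ | $u^\alpha v^{1-\alpha}$ | $(t-1)/(\alpha-1)$ |
| $L_2^2$ | $(u-v)^2$ | $t$ |
| Kullback–Leibler | $u\log(u/v)$ | $t$ |

Let $\psi=(\psi_1,\psi_2)=\nabla\phi(f)$. The efficient variances for $T$ and $D$ are
$$\sigma_T^2(f)=\operatorname{Var}_p\psi_1(X)+\operatorname{Var}_q\psi_2(Y),\qquad \sigma^2(f)=\chi'(T(f))^2\,\sigma_T^2(f).$$
Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. For a random variable $W$, put
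$$\operatorname{Kol}_f(W)=\sup_z|\mathbb P_f(W\le z)-\Phi(z)|.$$

All statements are for sufficiently large $n$. Constants $c,C>0$ depend only on the functional, the parameters of the class, and quantities declared fixed.

## 2 Related Work

The threshold $d/4$ for integral functionals of one density goes back to Bickel and Ritov [5], Birgé and Massart [6] and Laurent [7], and was carried over to divergences in [1]. Corrections beyond second order are due to Kerkyacharian and Picard [8] and Robins et al. [9]. Our estimator belongs to this family.

For inference on divergences, Kandasamy et al. [3] prove asymptotic normality of first-order estimators when $s>d/2$. Berrett and Samworth [4] prove efficiency of nearest-neighbor estimators, with Kolmogorov distance tending to zero uniformly, over classes that allow small densities. Krishnamurthy et al. [2] give a Berry–Esseen upper bound for one estimator of $L_2^2$. We know of no earlier lower bound on the speed of the normal approximation that applies to all divergence estimators.

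The closest antecedents of our upper bounds concern density-weighted average derivatives. Robinson [10] and Nishiyama and Robinson [11] identify three sources of error for a particular quadratic U-statistic: bias, variance inflation and skewness. Cattaneo et al. [12] show that normalizing by the full variance removes the second. The form of our upper bounds is anticipated there. We obtain such bounds for non-polynomial functionals, uniformly over a Hölder class, and prove that no other procedure improves them.

Optimality of coverage has been studied in other problems. Hall and Jing [13] treat a mean. Calonico, Cattaneo and Farrell [14] optimize within a class of local polynomial intervals. The preprint [15] gives a minimax bound over the denominators of a studentized mean under weak dependence. Judging one-sided bounds by a quantile of their excess length follows Armstrong and Kolesár [16].

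Our lower bound uses the random perturbations of [5, 6, 1], but compares their mixture with a parametric shift, to second order. The separate $n^{-1/2}$ lower bound is a classical argument from parametric second-order theory [17]. For the upper bound we combine an inequality of Zhang [18] with the Efron–Stein inequality, in the spirit of Chatterjee [19].

## 3 The Estimators

Let $m_*=n\rho_n=n^{3d/(4s+2d)}$. Call $m$ *admissible* if it is the $d$th power of an integer and
$$2^{-d-1}\max(m_*,\sqrt n)\le m\le n/2 .$$
For $s\ge d/4$, the largest $d$th power not exceeding $\max(m_*,\sqrt n)/2$ is admissible. We call it $m_0$. Put $N=n-m$.

**Pilot.** From the last $m$ pairs, form histograms of $p$ and $q$ on $\lceil m^{1/(2d)}\rceil^d$ equal cubes and clip them to $[\kappa_l,\kappa_u]$. Call the result $\hat f=(\hat p,\hat q)$.

**Projection.** Divide $[0,1]^d$ into $m$ equal cubes, called *cells*, and let $\ell=\lceil s\rceil-1$. Let $\Pi$ be the $L_2$ projection onto functions that are polynomials of degree at most $\ell$ on each cell. Its kernel $\Pi(x,y)$ is bounded by $Cm$ and vanishes unless $x$ and $y$ share a cell. For $z=(x',y')$ define
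$$\xi_z(x)=\big(\Pi(x,x')-\hat p(x),\ \Pi(x,y')-\hat q(x)\big).$$
Given the pilot, $\mathbb E\,\xi_{Z_i}=\Pi f-\hat f$ for $i\le N$.

**Estimate.** Let $k=\lceil10\max(s,1)\rceil$, and let $H(z_1,\dots,z_k)$ be the symmetrization of
$$\sum_{j=0}^k\frac1{j!}\int\nabla^j\phi(\hat f(x))\,[\xi_{z_1}(x),\dots,\xi_{z_j}(x)]\,dx .$$
Let $\hat T$ be the U-statistic with kernel $H$ on $Z_1,\dots,Z_N$, and set $\hat D=\chi(\hat T)$. The high order compensates for the small pilot sample, which costs only a fraction $m/n$ of the data.

**Standard error.** Put $\pi_j=\binom kj\binom{N-k}{k-j}/\binom Nk$. Let $\hat V$ be the U-statistic of order $2k$ on $Z_1,\dots,Z_N$ whose kernel is the symmetrization of
$$\sum_{j=1}^kN\pi_j\,H(z_1,\dots,z_k)\big\{H(z_{k-j+1},\dots,z_{2k-j})-H(z_{k+1},\dots,z_{2k})\big\}.$$
Given the pilot, Hoeffding's variance formula shows that $\hat V$ is unbiased for $V=N\operatorname{Var}\hat T$. The standard error is
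$$\hat\tau=|\chi'(\hat T)|\sqrt{\max(\hat V,1/n)/N}.$$

## 4 Theoretical Results

Let $\Sigma(s,L)$ be the set of periodic, $\ell$ times differentiable functions $a$ with $|\partial^ra(x)-\partial^ra(y)|\le L\|x-y\|^{s-\ell}$ whenever $|r|=\ell$.

**Assumption 1 (Densities).** We have $p,q\in\Sigma(s,L)$ and $\kappa_l\le p,q\le\kappa_u$, where $0<\kappa_l<1<\kappa_u$.

**Assumption 2 (Functional).** The function $\phi$ is infinitely differentiable on $(0,\infty)^2$, and its second partial derivatives $\phi_{11}$ and $\phi_{12}$ are nonzero at $(1,1)$. The function $\chi$ is smooth, with nonzero derivative, near the compact range of $T$.

We extend $\chi$ to $\mathbb R$ so that $|\chi'|$, $1/|\chi'|$ and $|\chi''|$ are bounded.

**Assumption 3 (Nondegeneracy).** We have $\sigma(f)\ge\sigma_0$ for a fixed, sufficiently small $\sigma_0>0$.

Some such condition is needed to standardize, since $\sigma=0$ at $p=q$ for our four divergences. The upper bounds hold for every $\sigma_0>0$. Let $\mathcal F$ be the class of pairs satisfying Assumptions 1 and 3. Infima below run over all procedures, including randomized ones.

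**Theorem 1.** *For every $s\ge d/4$,*
$$\inf_{\tilde D}\ \sup_{f\in\mathcal F}\ \operatorname{Kol}_f\!\left(\frac{\sqrt n\,(\tilde D-D(f))}{\sigma(f)}\right)\ \asymp\ n^{-1/2}+n^{\frac12-\frac{3s}{2s+d}} .$$

The second term dominates exactly when $s<d$. At $s=d/4$ the distance does not tend to zero. The rate is attained by $\hat D$ with $m=m_0$. For $s>d/4$ this is a finer resolution than the choice $m\asymp n^{2d/(4s+d)}$ of [1].

The same obstruction is present at a single confidence level. Fix $a\in(0,1/2)$ and let $z_a=\Phi^{-1}(1-a)$. Call an upper confidence bound $\tilde U$ *honest* if $\mathbb P_f(\tilde U<D(f))\le a$ for all $f\in\mathcal F$. In the limiting normal experiment, the median of $\tilde U-D$ would be $z_a\sigma/\sqrt n$.

**Theorem 2.** *For $d/4<s<d$,*
$$\inf_{\tilde U\ \mathrm{honest}}\ \sup_{f\in\mathcal F}\left\{\operatorname{median}_f\big(\tilde U-D(f)\big)-\frac{z_a\sigma(f)}{\sqrt n}\right\}\ \asymp\ n^{-\frac{3s}{2s+d}} .$$

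Replacing $D$ by $-D$ gives the same result for lower confidence bounds.

Finally, one may give up some efficiency in exchange for better calibration. For $v\ge0$, let
$$\mathcal E_n(v)=\inf_{\tilde D,\ \tilde\tau>0}\ \sup_{f\in\mathcal F}\left\{\operatorname{Kol}_f\!\left(\frac{\tilde D-D(f)}{\tilde\tau}\right)+\mathbb P_f\!\left(\tilde\tau^2>(1+v)\frac{\sigma^2(f)}n\right)\right\},$$
where $\tilde D$ and $\tilde\tau$ are arbitrary statistics.

**Theorem 3.** *Let $d/4\le s<d$ and fix $\bar v>0$. Uniformly in $0\le v\le\bar v$,*
$$\mathcal E_n(v)+n^{-1/2}\ \asymp\ \min\big\{\rho_n,\ \sqrt n\,(nv)^{-2s/d}\big\}+n^{-1/2}.$$

For a bounded sequence $v_n$, it follows that $\mathcal E_n(v_n)=O(n^{-1/2})$ if and only if $v_n\gtrsim n^{d/(2s)-1}$. This is possible exactly when $s\ge d/2$. The upper bound extends to $s\ge d$ by inclusion of the classes.

### 4.1 Some examples

Assumption 2 holds for all four divergences of Section 1.1. It also holds for $\int p^\alpha q^\beta$ with $\alpha,\beta\notin\{0,1\}$, the range covered by the lower bound in [1]. For $s=2$ the theorems give the following orders.

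| Dimension $d$ | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Distance to the efficient law | $n^{-1/2}$ | $n^{-5/14}$ | $n^{-1/4}$ | $n^{-1/10}$ | $1$ |
| Studentized, fixed $v>0$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ | $n^{-1/6}$ | $1$ |

The lower bounds are not caused by exceptional densities. For the four divergences and $s<d$, their proofs apply in every Hölder neighborhood of every interior pair of $\mathcal F$ (Appendix C.1).

## 5 Proof Sketches

Throughout, $b=b(m)=\sqrt n\,m^{-2s/d}$.

### 5.1 Upper Bound

The kernel $H$ grows with $m$, so Berry–Esseen bounds stated in terms of its moments are too weak. However, $H$ is large only when observations share a cell.

Given pairs $z_1,\dots,z_r$, link $i$ and $j$ if a point of $z_i$ and a point of $z_j$ lie in the same cell. Define the *collision weight*
$$w(z_1,\dots,z_r)=m^{\,r-\#\{\text{connected components}\}}.$$
Call a U-statistic of fixed order *local* if its symmetric kernel is bounded in absolute value by $Cw$.

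**Lemma 4.** *Let $m\le N$, and let $U$ be a local U-statistic of $Z_1,\dots,Z_N$. Then $\|U-\mathbb EU\|_r\le C_rN^{-1/2}$ for every $r\ge2$. If $N\operatorname{Var}U\ge c$, then*
$$\operatorname{Kol}\big((U-\mathbb EU)/\sqrt{\operatorname{Var}U}\big)\le CN^{-1/2}.$$

Both $\hat T$ and $\hat V$ are local, as is the linear combination that arises from studentization. This gives the following.

**Proposition 5.** *Let $s\ge d/4$. Uniformly over $f\in\mathcal F$ and admissible $m$:*

1. $\operatorname{Kol}_f(\sqrt n(\hat D-D)/\sigma)\le Cm/n$;
2. $\operatorname{Kol}_f((\hat D-D)/\hat\tau)\le C(b+n^{-1/2})$;
3. *if $s<d$, then* $\mathbb P_f\big(n\hat\tau^2>(1+C_1m/n)\sigma^2\big)\le C/n$ *for a constant $C_1$.*

### 5.2 Lower Bound

Start from a fixed pair and move in two directions. A smooth tilt raises $D$ by $t$ standard errors. Random bumps on $m$ cells lower it by about $b$ standard errors.

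The mixture over bumps has $\chi^2$-divergence $O(b^2n/m)$ from the starting law. The triangle inequality would allow it to improve a test by the square root of this quantity, which is at least $b$ when $m\le n$. That would give no lower bound. We show that the improvement is only $O(b^2n/(mt)+n^{-1/2})$. The bumps can change the optimal decision only when the likelihood ratio of the tilt is close to its threshold, and the independent sample from $q$ makes this unlikely.

**Proposition 6.** *Let $s\ge d/4$ and fix $t_0>0$. There are constants $c\in(0,1]$, $C$ and $C_0$ with the following property. Let $m\ge m_*$ be a $d$th power with $b\ge C_0n^{-1/2}$. Let $x,y,u_1,u_2\in[-t_0,t_0]$ satisfy*
$$t:=x+y>0,\qquad u_2-u_1\le t+cb .$$
*Then for every statistic $\tilde D$ there is $f\in\mathcal F$ such that $W_f=\sqrt n(\tilde D-D(f))/\sigma(f)$ satisfies*
$$\mathbb P_f(W_f<u_1)\ge\bar\Phi(x)-\eta\qquad\text{or}\qquad\mathbb P_f(W_f>u_2)\ge\bar\Phi(y)-\eta,$$
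*where $\eta=C\{b^2n/(mt)+n^{-1/2}\}$.*

A standard normal variable has these two tail probabilities at points a distance $t$ apart. The extra width $cb$ gives all three lower bounds for $s<d$. For $s\ge d$, Theorem 1 needs only a parametric argument.

**Lemma 7.** *The minimax distance in Theorem 1 is at least $cn^{-1/2}$.*

## 6 Discussion

Three smoothness thresholds govern these problems. An efficient normal limit can hold uniformly above $d/4$. A studentized root-$n$ estimator can be normal to $O(n^{-1/2})$ from $d/2$. The efficient law itself can be approached at that speed from $d$.

Several questions are left open.

1. What is the second-order length of a two-sided interval when only its total coverage is controlled? A standardized bias $b$ changes symmetric coverage by order $b^2$, so we expect a smaller term than in Theorem 2.
2. How small can $\mathcal E_n(v)$ be once it falls below $n^{-1/2}$? Theorem 3 does not resolve this range.
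3. Our estimator uses $s$ and is a U-statistic of high order. Can a practical or adaptive procedure attain the same rates?

## References

[1] A. Krishnamurthy, K. Kandasamy, B. Póczos, L. Wasserman. Nonparametric estimation of Rényi divergence and friends. ICML, 2014. arXiv:1402.2966.

[2] A. Krishnamurthy, K. Kandasamy, B. Póczos, L. Wasserman. On estimating $L_2^2$ divergence. AISTATS, 2015.

[3] K. Kandasamy, A. Krishnamurthy, B. Póczos, L. Wasserman, J. Robins. Nonparametric von Mises estimators for entropies, divergences and mutual informations. NeurIPS, 2015.

[4] T. Berrett, R. Samworth. Efficient functional estimation and the super-oracle phenomenon. *Ann. Statist.* 51, 2023.

[5] P. Bickel, Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 1988.

[6] L. Birgé, P. Massart. Estimation of integral functionals of a density. *Ann. Statist.* 23, 1995.

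[7] B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.* 24, 1996.

[8] G. Kerkyacharian, D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 1996.

[9] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

[10] P. Robinson. The normal approximation for semiparametric averaged derivatives. *Econometrica* 63, 1995.

[11] Y. Nishiyama, P. Robinson. Edgeworth expansions for semiparametric averaged derivatives. *Econometrica* 68, 2000.

[12] M. Cattaneo, M. Farrell, M. Jansson, R. Masini. Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators. arXiv:2301.00277.

[13] P. Hall, B.-Y. Jing. Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* 23, 1995.

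[14] S. Calonico, M. Cattaneo, M. Farrell. Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28, 2022.

[15] Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence. arXiv:2612.09246, 2026.

[16] T. Armstrong, M. Kolesár. Optimal inference in a class of regression models. *Econometrica* 86, 2018.

[17] M. Akahira, K. Takeuchi. *Asymptotic Efficiency of Statistical Estimators.* Springer, 1981.

[18] Z.-S. Zhang. Berry–Esseen bounds for generalized U-statistics. arXiv:2104.03479.

[19] S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36, 2008.

[20] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

## Appendix A. The von Mises Expansion

### A.1 Collision weights

We need the weight in slightly greater generality. Let each index $i\le N$ carry up to eight points. All points are independent and have densities bounded by $\kappa_u$. Link two indices if they have points in a common cell. For an index set $A$, put $w(A)=m^{|A|-\mathrm{comp}(A)}$, where $\mathrm{comp}(A)$ counts the components of the induced graph. Adding indices or points cannot decrease $w$.

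Since $\mathrm{comp}(A\cup B)\le\mathrm{comp}(A)+\mathrm{comp}(B)-\mathbf 1\{A\cap B\ne\emptyset\}$, we have
$$w(A)\,w(B)\le m^{(|A\cap B|-1)_+}\,w(A\cup B).\tag{1}$$

When a new index $i$ is added to $A$, the exponent of $w$ rises by at most the number of points of $i$ that fall in cells occupied by $A$. Given the points of $A$, each does so independently with probability at most $8|A|\kappa_u/m$. Hence
$$\mathbb E[w(A\cup\{i\})\mid\text{points of }A]\le(1+8|A|\kappa_u)^8\,w(A).\tag{2}$$
In particular $\mathbb Ew(A)\le C$ for sets of bounded size. Also, conditional expectations of a kernel bounded by $Cw$ are again bounded by a constant times $w$.

Now fix an index $j$ and integers $k,r$. Call a sequence of $k$-sets $A_1,\dots,A_r$ a *chain* if each $A_l$ meets $\{j\}\cup A_1\cup\dots\cup A_{l-1}$. For $m\le N$,
$$\sum_{\text{chains}}\mathbb E\prod_{l=1}^rw(A_l)\le C_{k,r}\,N^{r(k-1)}.\tag{3}$$
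Indeed, at most $C\prod_lN^{k-o_l}$ chains have successive overlaps of sizes $o_1,\dots,o_r\ge1$. By (1) and (2), each of them contributes at most $C\prod_lm^{o_l-1}$.

### A.2 Mean and variance

Put $\varepsilon=m^{-s/d}=(b/\sqrt n)^{1/2}$. For admissible $m$,
$$b\le C\rho_n\le C,\qquad\varepsilon\le b+n^{-1/2}\le Cm/n.\tag{4}$$

Let $\gamma=\min(s,1)/(5d)$. Before clipping, the pilot has bias $O(m^{-\min(s,1)/(2d)})$, and each bin has expected count of order $\sqrt m$. By Bernstein's inequality, its stochastic error exceeds $m^{-1/5}$ somewhere with probability at most $C\sqrt m\exp(-cm^{1/10})$. Clipping cannot increase the error. Thus, with probability $1-O(1/n)$,
$$\|\hat f-f\|_\infty\le Cm^{-\gamma}.\tag{5}$$

**Lemma 8.** *Conditionally on a pilot satisfying (5), the statistics $\hat T$ and $\hat V$ are local, and*
$$|\mathbb E\hat T-T|\le C\varepsilon^2,\qquad|V-\sigma_T^2|\le Cm/n,\qquad c\le V\le C.$$

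*Proof.* **Locality.** If exactly $r$ of $z_1,\dots,z_k$ have a point in a given cell, that cell contributes at most $Cm^{r-1}$ to $|H|$. The cells with $r=0$ contribute at most $C$ in total. There are at most $2k$ other cells, and $m^{r-1}\le w$ for each. So $|H|\le Cw$. Since $N\pi_j\le CN^{1-j}$ and $m\le N$, inequality (1) shows that $\hat V$ is local too.

**Mean.** The functions $f$ and $\psi=\nabla\phi(f)$ have uniformly bounded Hölder norms of order $s$. The projection $\Pi$ is bounded on $L_\infty$ and reproduces polynomials on each cell. Therefore
$$\|\Pi f-f\|_\infty+\|\Pi\psi-\psi\|_\infty\le C\varepsilon .$$
Let $P_x$ be the Taylor polynomial of $\phi$ of degree $k$ at $\hat f(x)$. Then $\mathbb E\hat T=\int P_x(\Pi f(x))\,dx$. Since $\|\Pi f-\hat f\|_\infty\le Cm^{-\gamma}$ and $k\gamma\ge2s/d$,
$$P_x(\Pi f)=\phi(\Pi f)+O(\varepsilon^2),\qquad G(x):=\nabla P_x(\Pi f(x))=\psi(x)+O(\varepsilon).$$
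By orthogonality,
$$\int\phi(\Pi f)-\int\phi(f)=\int(\psi-\Pi\psi)\cdot(\Pi f-f)+O(\varepsilon^2)=O(\varepsilon^2).$$

**Variance.** Hoeffding's formula gives $V=\sum_{j=1}^kN\pi_j\zeta_j$, where $\zeta_j=\operatorname{Var}\mathbb E[H\mid Z_1,\dots,Z_j]$. The number $\zeta_j$ is the covariance of two copies of $H$ that share $j$ arguments. By (1) and (2), $0\le\zeta_j\le Cm^{j-1}$. The terms with $j\ge2$ therefore contribute between $0$ and $Cm/n$.

Next, $N\pi_1=k^2+O(1/N)$, and
$$k\,\mathbb E[H\mid Z_1]=\text{const}+\int G\cdot\xi_{Z_1}=\text{const}+(\Pi G_1)(X_1)+(\Pi G_2)(Y_1).$$
Since $\Pi G=\psi+O(\varepsilon)$, we get $k^2\zeta_1=\sigma_T^2+O(\varepsilon)$. The claims follow from (4), $\varepsilon\to0$ and $\sigma_T\ge c$. ∎

## Appendix B. Detailed Proofs of the Upper Bounds

### B.1 Proof of Lemma 4

We use the following case of [18, Theorem 4.1]. Let $(\Xi,\Xi')$ be exchangeable, let $W=W(\Xi)$ have mean $0$ and variance $1$, and put $W'=W(\Xi')$. Let $F=F(\Xi,\Xi')$ be antisymmetric with $\mathbb E[F\mid\Xi]=\lambda W$ for some $\lambda>0$. Then
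$$\operatorname{Kol}(W)\le\mathbb E\Big|1-\tfrac1{2\lambda}\mathbb E[F(W-W')\mid W]\Big|+\tfrac1\lambda\,\mathbb E\Big|\mathbb E\big[|F|(W-W')\mid W\big]\Big|.\tag{6}$$

In this proof $k$ denotes the order of $U$. Write the Hoeffding decomposition as $U-\mathbb EU=\sum_{j=1}^kU_j$, and put $U^\sharp=\sum_jU_j/j$. Its kernel is a fixed linear combination of conditional expectations of the kernel of $U$, so $U^\sharp$ is local by (2).

Let $\Delta_i$ be $U$ minus its value when $Z_i$ is replaced by an independent copy $Z_i'$. Define $\Delta_i^\sharp$ from $U^\sharp$ in the same way. Each term of $U_j$ involves $j$ indices and is centered in each of them, so
$$\sum_i\mathbb E[\Delta_i^\sharp\mid Z_1,\dots,Z_N]=U-\mathbb EU.\tag{7}$$

Let index $i$ carry $Z_i$, $Z_i'$ and an independent copy of both, eight points in all. Define
$$\Gamma_i=N^{-k}\sum_{A\ni i}w(A),\qquad\Gamma_{ij}=N^{-k}\sum_{A\ni i,j}w(A),$$
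where the sums run over $k$-sets and $\Gamma_{jj}=\Gamma_j$. Then $|\Delta_i|,|\Delta_i^\sharp|\le C\Gamma_i$, and (3) gives $\|\Gamma_i\|_r\le C_r/N$. The martingale differences of $U$ are $\mathbb E[\Delta_i\mid Z_1,\dots,Z_i]$. Burkholder's inequality therefore gives
$$\|U-\mathbb EU\|_r^2\le C_r\sum_i\|\Delta_i\|_r^2\le C_r/N .$$

Let $\tau^2=\operatorname{Var}U$. Apply (6) by resampling a uniformly chosen index $I$, with $F=\Delta_I^\sharp/\tau$ and $\lambda=1/N$. By Jensen's inequality, the Kolmogorov distance is at most
$$\mathbb E\Big|1-\frac{S_1}{2\tau^2}\Big|+\frac{\mathbb E|S_2|}{\tau^2},\qquad S_1=\sum_i\Delta_i^\sharp\Delta_i,\quad S_2=\sum_i|\Delta_i^\sharp|\Delta_i .$$
Exchangeability and (7) give $\mathbb ES_1=2\tau^2$ and $\mathbb ES_2=0$.

Resampling the pair $(Z_j,Z_j')$ changes $\Delta_i$ and $\Delta_i^\sharp$ by at most $C\Gamma_{ij}$. So it changes $S_1$ and $S_2$ by at most
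$$C\sum_i\Gamma_{ij}\Gamma_i\le CN^{-2k}\sum_{A\ni j}\ \sum_{B:\,B\cap A\ne\emptyset}w(A)\,w(B).$$
By (3) with $r=4$, this has second moment at most $CN^{-4}$. The Efron–Stein inequality gives $\operatorname{Var}S_1+\operatorname{Var}S_2\le CN^{-3}$. Since $\tau^2\ge c/N$, the lemma follows. ∎

### B.2 Proof of Proposition 5

Changing the sign of $D$ if necessary, assume $\chi'>0$. Condition on a pilot satisfying (5), which costs $O(1/n)$ in probability. Put
$$W_0=\sqrt{N/V}\,(\hat T-T),\qquad R=\hat V/V-1 .$$
By Lemmas 4 and 8, $W_0$ has mean $O(b)$, variance $1$ and bounded moments of every order. Also $\mathbb ER=0$ and $\|R\|_r\le C_rn^{-1/2}$. Outside an event of probability $O(1/n)$, we therefore have $|W_0|\le n^{1/8}$ and $|R|\le n^{-1/3}$. There Taylor's theorem gives
$$\frac{\hat D-D}{\hat\tau}=\frac{W_0(1+\zeta)}{\sqrt{1+R}},\qquad|\zeta|\le C|W_0|/\sqrt n=o(1).$$

**Part 2.** Fix $|z|\le\log n$ and put $W_z=W_0-zR/2$. The inequality $(\hat D-D)/\hat\tau\le z$ is equivalent to
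$$W_0\le\frac{z\sqrt{1+R}}{1+\zeta}=z+\frac{zR}2+O\big(|z|(R^2+|\zeta|)\big).$$
If $|W_0|\le3|z|$, the last term is $O((1+z^2)/\sqrt n)$. If $|W_0|>3|z|$, both this inequality and $W_z\le z$ are decided by the sign of $W_0$. Up to the exceptional event, the event in question thus lies between the two events
$$\{W_z\le z\pm C(1+z^2)/\sqrt n\}.$$

Now $W_z/\sqrt N$ is a local U-statistic of order $2k$, with constants uniform in $z$. The mean of $W_z$ is $O(b)$, and its standard deviation is $1+O(|z|/\sqrt n)$. The quantity $(1+z^2)\sup_{|z'-z|\le1}\Phi'(z')$ is bounded. By Lemma 4, both events therefore have probability $\Phi(z)+O(b+n^{-1/2})$. Monotonicity extends the bound to $|z|>\log n$.

**Part 1.** Let $\varrho^2=nV/(N\sigma_T^2)$. By Lemma 8, $c\le\varrho\le C$ and $\varrho=1+O(m/n)$. We have
$$\sqrt n(\hat D-D)/(\varrho\sigma)=W_0\big(1+O(|W_0|/\sqrt n)\big).$$
The preceding argument with $R=0$ bounds the Kolmogorov distance of this variable by $C(b+n^{-1/2})$. Removing $\varrho$ costs $O(m/n)$. Now use (4).

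**Part 3.** Outside the exceptional event,
$$n\hat\tau^2/\sigma^2=\varrho^2(1+R)\big(1+O(|W_0|/\sqrt n)\big).$$
For $s<d$, the ratio $m/n\ge c\rho_n$ exceeds $n^{-1/2}$ by a positive power of $n$. Markov's inequality with a high enough moment gives $|R|+|W_0|/\sqrt n\le m/n$ with probability $1-O(1/n)$. ∎

### B.3 The upper bounds in Theorems 1–3

**Theorem 1.** Use part 1 of Proposition 5 with $m=m_0$.

**Theorem 2.** Take $m=m_0$ and $\hat U=\hat D+(z_a+K\rho_n)\hat\tau$, with $K$ a large constant. Here $n^{-1/2}\le\rho_n\to0$. By part 2, $\hat U$ is honest and
$$\mathbb P_f(\hat D-D\le K\rho_n\hat\tau)\ge1/2+\rho_n .$$
By part 3, $\hat U-D\le(z_a+C\rho_n)\sigma/\sqrt n$ with probability greater than $1/2$. Finally, $\sigma$ is bounded on $\mathcal F$.

**Theorem 3.** Enlarge $C_1$ so that $C_1\ge2\bar v$.

If $nv/C_1\ge m_0$, let $m$ be the largest $d$th power not exceeding $nv/C_1$. This $m$ is admissible, and $v\ge c\rho_n$. Parts 2 and 3 give the bound.

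Otherwise $v\le C\rho_n$. Use $m=m_0$ and divide $\hat\tau$ by $(1+C_1m_0/n)^{1/2}$. The variance constraint then fails with probability $O(1/n)$, and the Kolmogorov distance remains $O(\rho_n)$. ∎

## Appendix C. Detailed Proofs of the Lower Bounds

### C.1 The base pair

Let $f^\circ=(p^\circ,q^\circ)$ be a pair with $\sigma^\circ=\sigma(f^\circ)>0$. Evaluating everything at $f^\circ$, put
$$g_1=\frac{\chi'(T)}{\sigma^\circ}\big(\psi_1-\mathbb E\psi_1(X)\big),\qquad g_2=\frac{\chi'(T)}{\sigma^\circ}\big(\psi_2-\mathbb E\psi_2(Y)\big).$$
The variable $g(Z)=g_1(X)+g_2(Y)$ is bounded, with mean $0$ and variance $1$. Let $\Psi$ be its cumulant generating function and $\mu_3$ its third moment.

Let $f_\theta$ be the pair of densities proportional to $p^\circ e^{\theta g_1}$ and $q^\circ e^{\theta g_2}$. Differentiating under the integral gives, for some constant $h$,
$$D(f_\theta)=D(f^\circ)+\sigma^\circ(\theta+h\theta^2)+O(|\theta|^3).\tag{8}$$

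We require four properties:

- **(a)** $f^\circ$ satisfies Assumption 1 with a smaller Hölder constant and strict bounds;
- **(b)** $\operatorname{Var}g_2(Y)>0$;
- **(c)** $\phi_{11}(f^\circ(x))\ne0$ for all $x$;
- **(d)** $h\ne\mu_3/3$.

To find such a pair, let $J=\nabla^2\phi(1,1)$. By Assumption 2, both $(Je)_2$ and $e^\top J^3e$ are nonzero polynomials in $e\in\mathbb R^2$. Choose $e$ at which neither vanishes, and put
$$f^\circ(x)=(1,1)+\omega\,e\cos(2\pi x_1).$$
As $\omega\downarrow0$, we have $\sigma^\circ\asymp\omega$ and
$$(g_1,g_2)=\pm\sqrt2\,\frac{Je}{|Je|}\cos(2\pi x_1)+O(\omega).$$
So (a)–(c) hold for small $\omega$, and $\mu_3$ stays bounded. With dots denoting derivatives in $\theta$ at $0$,
$$\frac{d^2}{d\theta^2}T(f_\theta)\Big|_{\theta=0}=\int\psi\cdot\ddot f+\int\nabla^2\phi(f^\circ)[\dot f,\dot f]=\frac{e^\top J^3e}{|Je|^2}+O(\omega).$$
Here we used $\int\ddot f=0$ and $\dot f=(p^\circ g_1,q^\circ g_2)$. The first derivative is $O(\omega)$, so $|h|\asymp1/\omega$. Thus (d) also holds for small $\omega$.

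Fix such an $\omega$. The smallness required in Assumption 3 is $\sigma_0<\sigma^\circ$. The path $f_\theta$ is continuous in the Hölder norm, and $\sigma(\cdot)$ is Lipschitz in the supremum norm near $f^\circ$. Hence $f_\theta\in\mathcal F$ for small $|\theta|$.

Only Lemma 7 uses (d). For the four divergences, (b) and (c) hold whenever $p^\circ\ne q^\circ$. This justifies the local statement in Section 4.1.

Write $\mathbb P_t$ for the law of the data under $f_{t/\sqrt n}$, and put $S=n^{-1/2}\sum_ig(Z_i)$. Then
$$\frac{d\mathbb P_t}{d\mathbb P_0}=\exp\{tS-n\Psi(t/\sqrt n)\},\qquad n\Psi(t/\sqrt n)=\frac{t^2}2+\frac{\mu_3t^3}{6\sqrt n}+O(t^4/n).\tag{9}$$

### C.2 Proof of Proposition 6

The statement is unchanged if we replace $(D,\tilde D,x,y,u_1,u_2)$ by $(-D,-\tilde D,y,x,-u_2,-u_1)$. By (c), we may therefore assume $\chi'\phi_{11}(f^\circ)<0$. Since $m\ge m_*$, we have $b\le1$ and $bn/m\le1$.

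**Step 1: the perturbations.** Fix four smooth orthonormal functions with compact support in $(0,1)^d$, and rescale their argument to each cell. On cell $j$, choose a linear combination $\beta_j$ of them, with unit coefficient vector, such that
$$\int\beta_j=\int\beta_jg_1=\int\beta_jg_1^2=0 .$$
Then $\int\beta_j^2=1/m$. For $\lambda\in\{-1,1\}^m$, put
$$p_\lambda=p^\circ+\delta\sum_j\lambda_j\beta_j,\qquad\delta=c_0m^{-s/d},\qquad f_\lambda=(p_\lambda,q^\circ).$$
The derivatives of $\sum_j\lambda_j\beta_j$ of order $r\le\ell+1$ are bounded by $Cm^{r/d}$. Its Hölder constant is therefore at most $Cm^{s/d}$. For a small constant $c_0$, every $f_\lambda$ lies in $\mathcal F$, and $\sigma(f_\lambda)=\sigma^\circ+O(\delta)$.

Since $\psi_1$ is an affine function of $g_1$, the linear term of $T(f_\lambda)-T(f^\circ)$ vanishes. The quadratic term has a fixed sign and size at least a constant times $\delta^2$. So for some $c\in(0,1]$ and all $\lambda$,
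$$\sqrt n\,\big(D(f^\circ)-D(f_\lambda)\big)\ge2c\,\sigma^\circ b.\tag{10}$$

Let $\mathbb Q$ be the average of the laws $\mathbb P_{f_\lambda}$, and let $M=d\mathbb Q/d\mathbb P_0$. The ratio $M$ depends only on $X_1,\dots,X_n$. With $a_j=\delta^2\int\beta_j^2/p^\circ\le\delta^2/(\kappa_lm)$,
$$\mathbb E_0M^2=4^{-m}\sum_{\lambda,\lambda'}\Big(1+\sum_j\lambda_j\lambda_j'a_j\Big)^n\le\prod_j\cosh(na_j)\le\exp(Cb^2n/m).$$
The exponent is bounded, so
$$\mathbb E_0(M-1)^2\le Cb^2n/m.\tag{11}$$

**Step 2: testing $\mathbb P_t$ against $\mathbb Q$.** Put $\nu=e^{ty-t^2/2}$ and $\Lambda=\nu^{-1}d\mathbb P_t/d\mathbb P_0$. By (9), $\log\Lambda=t(S-y')$ with $y'=y+O(n^{-1/2})$. Let $B=\{\Lambda>1\}=\{S>y'\}$.

Checking the cases $\Lambda>1$ and $\Lambda\le1$ gives the pointwise inequality
$$(\Lambda-M)_+\le(\Lambda-M)\mathbf 1_B+|M-1|\,\mathbf 1\{|\Lambda-1|\le|M-1|\}.$$
Hence, for every event $E$,
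$$\mathbb P_t(E)-\nu\mathbb Q(E)\le\mathbb P_t(B)-\nu\mathbb Q(B)+\nu\,\mathbb E_0\big[|M-1|\,\mathbf 1\{|\Lambda-1|\le|M-1|\}\big].\tag{12}$$

Under $\mathbb P_t$, the sum $S$ has mean $t+O(n^{-1/2})$ and variance $1+O(n^{-1/2})$. Under each $f_\lambda$ it has mean $0$ and variance $1$, by the choice of $\beta_j$. The classical Berry–Esseen theorem gives
$$\mathbb P_t(B^c)=\bar\Phi(x)+O(n^{-1/2}),\qquad\mathbb Q(B)=\bar\Phi(y)+O(n^{-1/2}).$$

For $0\le r\le1/2$, the inequality $|\Lambda-1|\le r$ implies $|S-y'|\le2r/t$. Given the first sample, $S$ is a constant plus $n^{-1/2}\sum_ig_2(Y_i)$. By (b) and the Berry–Esseen theorem,
$$\mathbb P_0\big(|\Lambda-1|\le r\mid X_1,\dots,X_n\big)\le C(r/t+n^{-1/2}).$$
For $r>1/2$ this holds trivially, since $t\le2t_0$. Take $r=|M-1|$, which is a function of the first sample. By (11) and $\mathbb E_0|M-1|\le2$, the last term of (12) is at most $C\{b^2n/(mt)+n^{-1/2}\}$. Therefore
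$$\mathbb P_t(E^c)+\nu\mathbb Q(E)\ge\bar\Phi(x)+\nu\bar\Phi(y)-\eta.\tag{13}$$

**Step 3: from estimates to tests.** Let $f_+=f_{t/\sqrt n}$ and $E=\{W_{f_+}\ge u_1\}$. By (8) and (10), on $E$ we have for every $\lambda$
$$W_{f_\lambda}\ge\frac{u_1\sigma(f_+)+\sqrt n\,(D(f_+)-D(f_\lambda))}{\sigma(f_\lambda)}\ge u_1+t+2cb-C(\delta+n^{-1/2}).$$
Now $\delta=c_0(b/\sqrt n)^{1/2}$ and $n^{-1/2}\le b/C_0$. For large $C_0$ the subtracted term is less than $cb$, so $W_{f_\lambda}>u_2$ on $E$.

By (13), either $\mathbb P_t(E^c)\ge\bar\Phi(x)-\eta$ or $\mathbb Q(E)\ge\bar\Phi(y)-\eta$. In the first case take $f=f_+$. In the second take an $f_\lambda$ with $\mathbb P_{f_\lambda}(E)\ge\mathbb Q(E)$. ∎

### C.3 The lower bounds in Theorems 1–3 for $s<d$

Below, $c$ is the constant of Proposition 6, and $K$ is a large constant chosen after it. Recall that $\sqrt n\,\rho_n\to\infty$ when $s<d$.

**Theorem 1.** Let $m$ be the smallest $d$th power that is at least $Km_*$. Then $b\asymp\rho_n$ and $bn/m\le1/K$. Take $x=y=1$ and $u_2=-u_1=1+cb/2$. Proposition 6 shows that the worst-case Kolmogorov distance is at least
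$$\bar\Phi(1)-\bar\Phi(1+cb/2)-C(b/K+n^{-1/2}).$$
For large $K$ this is at least a constant times $\rho_n$.

**Theorem 2.** Use the same $m$, and note that now $b\to0$. Apply Proposition 6 to $\tilde D=\tilde U$ with
$$x=z_a-cb/4,\qquad y=-cb/4,\qquad u_1=0,\qquad u_2=z_a+cb/2 .$$
For large $K$ and $n$, we have $\bar\Phi(x)-\eta>a$ and $\bar\Phi(y)-\eta>1/2$. Honesty excludes the first alternative. So for some $f\in\mathcal F$ the median of $\tilde U-D(f)$ is at least $(z_a+cb/2)\sigma(f)/\sqrt n$. The result follows from $\sigma(f)\ge\sigma_0$ and $b/\sqrt n\asymp n^{-3s/(2s+d)}$.

**Theorem 3.** Let $v'=\max(v,\rho_n)$, and let $m$ be the smallest $d$th power that is at least $Knv'$. Then $b\le v'$ and $b\asymp\min\{\rho_n,\sqrt n(nv)^{-2s/d}\}$. If $b<C_0n^{-1/2}$, there is nothing to prove. Otherwise put $c_1=c/(2\sqrt{1+\bar v})$ and take
$$x=y=c_1b/v',\qquad u_2=-u_1=x+cb/2 .$$
These choices give
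$$\frac{u_2}{\sqrt{1+v}}\ge x-\frac{xv}2+c_1b\ge x+\frac{c_1b}2,\qquad\eta\le C\Big(\frac b{2c_1K}+n^{-1/2}\Big).$$

Suppose $(\tilde D,\tilde\tau)$ has worst-case value $\mathcal E$ in the definition of $\mathcal E_n(v)$. On the event $\tilde\tau^2\le(1+v)\sigma^2/n$, the inequality $W_f>u_2$ implies $(\tilde D-D)/\tilde\tau>u_2/\sqrt{1+v}$, and likewise on the left. So both tail probabilities in Proposition 6 are at most $\bar\Phi(x+c_1b/2)+\mathcal E$. For large $K$, it follows that
$$\mathcal E\ge\bar\Phi(x)-\bar\Phi(x+c_1b/2)-\eta\ge c_2b-Cn^{-1/2}$$
with a constant $c_2>0$. ∎

### C.4 Proof of Lemma 7

Replacing $D$ by $-D$ changes the signs of both $h$ and $\mu_3$. By (d), we may assume $h>\mu_3/3$.

Suppose that, along a subsequence, some estimators $\tilde D$ have worst-case distance $o(n^{-1/2})$. Put $E=\{\tilde D>D(f_{1/\sqrt n})\}$. By (8),
$$\mathbb P_1(E)=\frac12+o(n^{-1/2}),\qquad\mathbb P_0(E)=\bar\Phi(1)-\frac{h\,\Phi'(1)}{\sqrt n}+o(n^{-1/2}).$$

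The support of $g(Z)$ is a nondegenerate interval, so its law is not a lattice law. Esseen's expansion [20, Section XVI.4] therefore gives, uniformly in $z$,
$$\mathbb P_0(S\le z)=\Phi(z)-\frac{\mu_3}{6\sqrt n}(z^2-1)\Phi'(z)+o(n^{-1/2}).$$
For $B=\{S>1\}$, this yields $\mathbb P_0(B)=\bar\Phi(1)+o(n^{-1/2})$.

Next integrate the likelihood ratio (9), with $t=1$, against this expansion over $(-\infty,1]$. The error remains $o(n^{-1/2})$ because $e^z$ has bounded variation there. Substituting $z=1+u$,
$$\mathbb P_1(B^c)=\int_{-\infty}^0\Phi'(u)\Big[1+\frac{\mu_3(u^3+3u^2-3)}{6\sqrt n}\Big]du+o(n^{-1/2})=\frac12-\frac{\mu_3\Phi'(0)}{3\sqrt n}+o(n^{-1/2}).$$

The event $B$ is where $d\mathbb P_1/d\mathbb P_0$ exceeds a constant $\nu=e^{1/2}+o(1)$. By the Neyman–Pearson lemma,
$$\nu\,\{\mathbb P_0(B)-\mathbb P_0(E)\}\le\mathbb P_1(B)-\mathbb P_1(E).$$
Multiply by $\sqrt n$ and use $e^{1/2}\Phi'(1)=\Phi'(0)$. In the limit we obtain $h\le\mu_3/3$, a contradiction.

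Since $\rho_n\le n^{-1/2}$ for $s\ge d$, this also completes the proof of Theorem 1. ∎
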